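\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\nz}{\bm{\xi}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sparse Recovery by Convergent Expectation Propagation\\ under Restricted Isometry and Frame Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

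\begin{document}
\maketitle

\begin{abstract}
The provably convergent expectation propagation algorithm (PC-EP) for spike-and-slab regression decreases a non-convex energy. This alone does not place its output near the true coefficients. We prove recovery guarantees for PC-EP with exact inner loops, a wide slab and a fixed vague initialization, on designs that satisfy restricted isometry and frame conditions. For example, take a Gaussian design with $n\ge Ck\log(d/k)$ rows and $d\ge Cn$ columns, and a prior inclusion probability of at most $(k/d)^2$. With high probability, for all $k$-sparse vectors of bounded norm and all small noise vectors, running averages of the PC-EP means approach the truth geometrically. At an explicit stopping time the error is at most a constant times the noise level. At sufficiently low noise, all later posterior approximations also concentrate at the truth. With polylogarithmically more rows, and a small likelihood variance $\sigma^2$ that suitably overstates the noise, their mean square distance to the truth eventually stays below $k\sigma^2$ times a polylogarithm.
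\end{abstract}

\section{Introduction}

Deterministic methods for Bayesian inference replace an intractable posterior by the solution of an optimization problem. When that problem is not convex, one has to ask whether the algorithm converges and whether the point it finds is a good one. For expectation propagation (EP) \cite{minka}, double loop algorithms address the first question \cite{heskes,opper,seeger}. Hern\'andez-Lobato and Hern\'andez-Lobato \cite{source} adapted the double loop to the linear regression model with spike-and-slab priors (LRMSSP). Their method, PC-EP, keeps all precision parameters positive and decreases an energy that is bounded from below.

This work addresses the second question. EP is used in the LRMSSP because in experiments it finds sparse coefficient vectors from few observations \cite{source,hhs,braunstein}. The rigorous explanations available are based on state evolution. They treat EP with averaged variances on rotationally invariant random designs \cite{vamp,takeuchi}, or diagonal EP on Gaussian designs for a fixed number of iterations in the large system limit \cite{xiao}. They do not hold uniformly over signals. For variational Bayes, contraction rates are known for the global optimizer \cite{ray} and for outputs whose optimization gap is assumed to be small \cite{huang}. A uniform guarantee is known for a different message passing algorithm, with non-negative signals and expander designs \cite{chandar}. We know of no guarantee for EP like those that the restricted isometry property gives for $\ell_1$ minimization \cite{crt} or reweighted least squares \cite{irls}.

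We prove such guarantees for PC-EP. They hold for deterministic designs, uniformly over sparse vectors of bounded norm, and no warm start is needed. For Gaussian designs with $d\ge Cn$, a wide slab and a small inclusion probability, order $k\log(d/k)$ observations suffice however small the noise is. The proof follows the trajectory of the algorithm down to the noise level. After that point, the monotonicity of the energy keeps the iterates from leaving.

\section{The Model and the PC-EP Iteration}

We observe $\y=\X\w^\star+\nz$, where $\X$ is an $n\times d$ matrix with \emph{columns} $\x_1,\dots,\x_d$ and $\nz$ is an arbitrary noise vector. Inference uses the likelihood $\mathcal N(\y|\X\w,\sigma^2\I)$ and independent priors $f$ on the coefficients. Under $f$, a coefficient is zero with probability $1-p$ and is otherwise drawn from $\mathcal N(0,1/\omega)$. We write
\[
D=d/n,\qquad \rho=p/(1-p),\qquad \chi=\rho^2\omega .
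\]

The state of PC-EP consists of means $m_j$ and precisions $P_j\ge3\eps$, where $\eps>0$ is fixed. Put $\theta_j=P_jm_j$ and
\begin{gather*}
Z(\bm\eta,\bm\lambda)=\int\mathcal N(\y|\X\w,\sigma^2\I)\prod_j e^{\eta_jw_j-\lambda_jw_j^2/2}\,d\w,\\
\hat Z(\mathbf h,\mathbf r)=\prod_j\int e^{h_jw-r_jw^2/2}f(dw),\qquad
\tilde Z(\bm\theta,\mathbf P)=\prod_j\int e^{\theta_jw-P_jw^2/2}\,dw .
\end{gather*}
The pairs $(\bm\theta,\mathbf P)$, $(\bm\eta,\bm\lambda)$ and $(\mathbf h,\mathbf r)$ are called $v$, $\tilde v$ and $\hat v$ in \cite{source}. Step $t\ge1$ first solves the inner problem
\begin{equation}\label{inner}
\En_t=\max\big\{-\log Z(\bm\eta,\bm\lambda)-\log\hat Z(\mathbf h,\mathbf r)\big\}+\log\tilde Z(\bm\theta^{t-1},\mathbf P^{t-1})-\tfrac n2\log(2\pi\sigma^2)
\end{equation}
subject to $\eta_j+h_j=\theta^{t-1}_j$, $\lambda_j+r_j=P_j^{t-1}$ and $\lambda_j,r_j\ge\eps$. The objective is strictly concave and tends to $-\infty$ as $\|\bm\eta\|\to\infty$, and $\bm\lambda$ ranges over a compact set. So the maximizer is unique and is continuous in $(\bm\theta^{t-1},\y)$. Quantities without a time index refer to step $t$.

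At the maximizer, let $\Q_t=\mathcal N(\m^t,\Sg)$ be the normalized integrand of $Z$, and let $u_j=\Sigma_{jj}$. This is the posterior approximation. The normalized $j$-th integrand of $\hat Z$ is the tilted distribution, and $s_j$ is its variance. The optimality conditions say that its mean is $m_j^t$ and that
\begin{equation}\label{kkt}
\lambda_j>\eps\ \Rightarrow\ u_j\ge s_j,\qquad\qquad r_j>\eps\ \Rightarrow\ s_j\ge u_j .
\end{equation}
The outer update keeps the means $\m^t$ and sets
\begin{equation}\label{outer}
P_j^t=\max\{3\eps,1/v_j\},\qquad v_j=\max\{u_j,s_j\}.
\end{equation}
The result of \cite{source} that we use is that $\En_{t+1}\le\En_t$ for every $t$.

We record some explicit formulas. By the Woodbury identity,
\begin{equation}\label{cavity}
u_j=\frac1{\lambda_j+\gamma_j},\qquad \gamma_j=\x_j^\T\mathbf M_j^{-1}\x_j,\qquad \mathbf M_j=\sigma^2\I+\sum_{i\ne j}\lambda_i^{-1}\x_i\x_i^\T .
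\end{equation}
Thus $\gamma_j$ is the cavity precision. Let $\al=(\y-\X\m^t)/\sigma^2$, $\bm\Delta=\m^t-\m^{t-1}$ and $g_j=h_j-r_jm_j$. The equation for the mean of $\Q_t$ is
\begin{equation}\label{mean}
\x_j^\T\al=\lambda_jm_j+h_j-\theta_j^{t-1}=P_j^{t-1}\Delta_j+g_j .
\end{equation}
For one tilted distribution, drop the index and put $z^2=h^2/(\omega+r)$ and $l=\log((\omega+r)/\chi)$. The weight $\pi$ of its slab satisfies $\pi/(1-\pi)=e^{(z^2-l)/2}$, its normalizer is $(1-p)/(1-\pi)$, and
\begin{equation}\label{scalar}
m=\frac{\pi h}{\omega+r},\qquad s=\frac{\pi\,(1+(1-\pi)z^2)}{\omega+r},\qquad g=\omega m+(1-\pi)h .
\end{equation}
In particular $m$, $g$ and $h$ have the same sign, and $|g|\le|h|$. When $l\ge2$, as it always is below,
\begin{equation}\label{scalar2}
|m|=\frac{s|h|}{1+(1-\pi)z^2},\qquad \pi\le\Big(\frac{\chi}{\omega+r}\Big)^{1/2}e^{z^2/2},\qquad (1-\pi)z^2\le l .
\end{equation}
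The last bound holds because $1-\pi\le\min\{1,e^{(l-z^2)/2}\}$ and $xe^{-x/2}$ decreases for $x\ge2$.

\section{Sparse Recovery with PC-EP in the LRMSSP}

Let $K$ be a positive integer, $\delta\in(0,1)$ and $\beta\in[0,1/2]$. We assume that $D\ge1/\delta$ and that
\begin{itemize}
\item[(D1)] $(1-\delta)\|\w\|^2\le\|\X\w\|^2\le(1+\delta)\|\w\|^2$ whenever $\|\w\|_0\le3K$;
\item[(D2)] $(1-\delta)D\,\I\preceq\X\X^\T\preceq(1+\delta)D\,\I$;
\item[(D3)] $\X_F\X_F^\T\succeq\beta D\,\I$ for every set $F$ of at least $d/3$ columns.
\end{itemize}
Condition (D1) is the restricted isometry property and (D2) says that the columns form a nearly tight frame. Condition (D3) is a form of erasure robustness \cite{fickus}. It is void when $\beta=0$, which is allowed. Section \ref{random} gives examples.

We also assume that, for some $k\ge1$,
\begin{equation}\label{standing}
\|\w^\star\|_0\le k,\qquad \|\w^\star\|^2\le k,\qquad p\le k/d,\qquad \omega\le k/n,\qquad\eps\le k/n,\qquad\sigma\le1 .
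\end{equation}
The second condition fixes the units, and the fourth says that the slab is wide in those units. The algorithm starts from $m_j^0=0$ and $P_j^0=D$. Its progress is measured by the observable quantities
\begin{equation}\label{clock}
U_1=D,\quad U_{t+1}=U_t+\max_j\gamma_j^t,\qquad a_t=\frac D{U_t},\qquad \gb_t=\frac1{\sigma^2+a_t},\qquad L_t=\log\frac{2U_t}\chi .
\end{equation}
Let $L_*=\log(d/(\chi\sigma^2))$, and let $\bar\m^t$ be the average of the last $\lceil D\rceil$ means up to $\m^t$. In both theorems, $c$ and $C$ are positive absolute constants, the assumptions above are in force, and
\begin{equation}\label{delta}
\delta\le c\max\{\beta,1/L_*\}.
\end{equation}

\begin{theorem}\label{one}
Suppose that $p\le(k/d)^2$ and $K\ge Ck/\delta$.

(a) Let $\bar\sigma>0$ satisfy $\sigma^2+\|\nz\|^2/k\le\bar\sigma^2\le c/\log(d/\chi)$, and let $T$ be the last step with $\bar\sigma^2\gb_TL_T\le1$. Then $\lceil D\rceil\le T\le CD\log(1/\bar\sigma)$, and
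\[
\|\bar\m^t-\w^\star\|^2\le Ck\,e^{-t/(2D)}\quad\text{for }\lceil D\rceil\le t\le T,\qquad\qquad \|\bar\m^T-\w^\star\|^2\le Ck\bar\sigma^2 .
\]

(b) Let $\kappa\in(0,1)$. Suppose also that $\delta\le c\beta$, $K\ge Ck/(\kappa\delta)$ and $\|\nz\|^2\le2n\sigma^2$. If $\sigma$ is below a positive threshold that depends only on $n,d,\chi,\kappa$, then
\[
\E_{\Q_t}\|\w-\w^\star\|^2\le\sigma^{2-\kappa}\quad\text{for all }t\ge CD\log(1/\sigma).
\]
\end{theorem}

\begin{theorem}\label{two}
Suppose that $\sigma\le k/n$, $\|\nz\|^2\le k\sigma^2/(2L_*)$ and $K\ge CkL_*^3/\delta$. Then
\[
\E_{\Q_t}\|\w-\w^\star\|^2\le C\sigma^2kL_*^3/\delta\quad\text{for all }t\ge C\big(D\log(1/\sigma)+d/k\big).
\]
\end{theorem}

With the smallest permitted $\bar\sigma$, Theorem \ref{one}(a) gives error $O(\sigma\sqrt k+\|\nz\|)$, with no logarithmic factor. The noise condition of Theorem \ref{one}(b) holds with high probability under a correctly specified likelihood. Theorem \ref{two} allows $p=k/d$, but needs $\sigma$ to overstate the noise.

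The idea of the proof is as follows. At each step, $P_j$ gains $\gamma_j$ and loses at least $r_j$. Since $P_j$ stays positive, the sum of the $r_j$ over time is bounded by the total gain. This limits the force with which the prior can pull the $k$ true coefficients towards zero. That limits the residuals, and hence the precision that the other coordinates can lose. So all but a few precisions grow together until the noise level is reached.

We write $\lesssim$ for inequality up to an absolute constant, $S$ for the support of $\w^\star$, and $\e=\m^t-\w^\star$. Condition (D1) forces $3K\le n$, so $k/n\le\delta$. Thus $p$, $\omega$, $\eps$ and $1/D$ are at most $\delta$, which we take to be below any absolute constant needed. Note also that $a_t\le1$ and $\gb_t\ge1/2$.

\subsection{Growth of the Precisions}

Define $\underline U_t$ in the same way as $U_t$, with the minimum in place of the maximum, and put $\phi_t=1-\underline U_t/U_t$. The precision lost by coordinate $j$ at step $t$, and up to step $t$, is
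\[
q_j^t=P_j^{t-1}+\gamma_j^t-P_j^t,\qquad B_j^t=\sum_{\tau\le t}q_j^\tau .
\]
Call step $t$ \emph{regular} if $\phi_t\le1/100$, if $P_j^{t-1}\le U_t$ for all $j$, and if there is a set $A\supseteq S$ with $|A|\le K$ such that
\[
\lambda_j\ge(1-\phi_t-2\delta)U_t\quad\text{for }j\notin A .
\]

\begin{lemma}\label{lem:cav}
At a regular step, $0.98\gb\le\gamma_j\le1.02\gb$ for all $j$, and
\[
1-\min_j\gamma_j/\max_j\gamma_j\le(1-\beta/2)\phi+O(\delta).
\]
\end{lemma}

\begin{proof}
Put $\phi'=\phi+2\delta$. For $j\notin A$, the numbers $1/\lambda_j$ lie between $\nu_-=1/U$ and $\nu_+=\nu_-/(1-\phi')$. Let $\nu_0$ be a median of them, and put $\mu_\pm=\sigma^2+D((1-\beta)\nu_\pm+\beta\nu_0)$. Fix $i$ and let $F$ be the complement of $A\cup\{i\}$. By (D1) and (D2), the spectrum of $\X_F\X_F^\T$ lies in $[(1-3\delta)D,(1+\delta)D]$. At least $d/3$ indices in $F$ have $1/\lambda_j\ge\nu_0$, and at least $d/3$ have $1/\lambda_j\le\nu_0$. Applying (D3) to these two sets gives
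\[
(1-3\delta)\mu_-\I\preceq\sigma^2\I+\sum_{j\in F}\lambda_j^{-1}\x_j\x_j^\T\preceq(1+2\delta)\mu_+\I .
\]
Hence $\gamma_i\le(1+O(\delta))/\mu_-$. Let $\x$ be the component of $\x_i$ orthogonal to the columns in $A\setminus\{i\}$. Then $\|\x\|^2\ge1-\delta$ by (D1), and
\[
\gamma_i\ge\frac{(\x^\T\x_i)^2}{\x^\T\mathbf M_i\x}\ge\frac{1-\delta}{(1+2\delta)\mu_+}.
\]
Both claims follow, because $1\le\gb\mu_\pm\le1/(1-\phi')$ and $1-\mu_-/\mu_+\le(1-\beta)\phi'/(1-\beta\phi')\le(1-\beta/2)\phi'$.
\end{proof}

Suppose that steps $1,\dots,t$ are regular. Then $\gamma_j\ge3\eps$, so (\ref{kkt})--(\ref{cavity}) give $P_j^t\le\lambda_j+\gamma_j$, with equality if $\lambda_j>\eps$. Consequently
\begin{gather}
r_j\le q_j\le r_j+2\gb\,\mathbf 1\{\lambda_j=\eps\},\qquad
\underline U_{t+1}-B_j^t\le P_j^t\le U_{t+1}-B_j^t,\qquad
\sum_{\tau\le t}r_j^\tau\le U_{t+1},\label{budget}\\
U_{t+1}\le(1+1.02/D)U_t,\qquad\gb_{t+1}\le1.01\gb_t,\qquad\sum_{\tau\le t}\gb_\tau\lesssim U_t.\label{slow}
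\end{gather}
Lemma \ref{lem:cav} also gives $\phi_{t+1}\le\phi_t+(1-U_t/U_{t+1})(O(\delta)-\beta\phi_t/2)$. Since $\phi_1=0$,
\begin{equation}\label{spread}
\phi_{t+1}\lesssim\delta\min\{1/\beta,\ \log(U_{t+1}/D)\}.
\end{equation}

\subsection{Upper Bound on the Dissipation}

The two theorems use different choices of a number $R\ge1$ and a sequence $\ell_0\le\ell_1\le\ell_2\le\cdots$. Here $\ell_0\ge1$ is an absolute constant, fixed in the proof of Lemma \ref{lem:diss}. Call step $t$ \emph{admissible} if
\begin{gather}
\ell_t\le L_t\le R\ell_t,\qquad\sigma^2\gb_t\ell_t\le\ell_0,\qquad\gb_tL_t\|\nz\|^2\le k,\qquad U_t\le4d/\sigma^2,\label{adm1}\\
\vartheta_t:=e^{\ell_t}(\chi U_t^2)^{1/3}\le10e^{\ell_0}\,\gb_tk/n .\label{adm2}
\end{gather}
The last condition in (\ref{adm1}) implies $L_t\le2L_*$ and $\log(U_t/D)\le L_*$. At a regular step $\omega+r_j\le2U$, so the number $l$ in (\ref{scalar2}) is at most $L$.

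\begin{lemma}\label{lem:scalar}
At a regular admissible step, every coordinate satisfies
\begin{equation}\label{rbound}
r_j\le\eps+2\vartheta+h_j^2/\ell ,
\end{equation}
and every $j\notin A$ satisfies
\begin{equation}\label{bulk}
m_j^2\le\frac{4h_jm_j}{\ell U}+O\Big(\frac{\vartheta}{\ell U^2}\Big),\qquad h_j^2\le4LUh_jm_j+2L(\omega+\eps).
\end{equation}
\end{lemma}

\begin{proof}
The bound (\ref{rbound}) is clear if $r=\eps$ or $z^2\ge\ell$. Otherwise, (\ref{kkt}), (\ref{scalar}), (\ref{scalar2}) and $\lambda+\gamma\le2U$ give
\[
1/(2U)\le u\le s\le\chi^{1/2}(\omega+r)^{-3/2}e^{3\ell/2},
\]
so $r\le2\vartheta$.

Let $j\notin A$. Then $\lambda\ge0.98U$ and $r\le0.02U$. So $s\le u\le2/U$ and $\pi\le2(\omega+r)/U\le1/2$. If $z^2\ge\ell$, then (\ref{scalar2}) gives $|m|\le4|h|/(\ell U)$. If $z^2<\ell$, we bound $\pi^{2/3}$ by (\ref{scalar2}) and $\pi^{4/3}$ by the inequality just obtained:
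\[
m^2=\frac{\pi^2z^2}{\omega+r}\le2^{4/3}\ell e^{\ell/3}\chi^{1/3}U^{-4/3}\lesssim\frac{\vartheta}{\ell U^2}.
\]
For the last bound, if $r>\eps$ then $s\ge1/(2U)$ and $h^2\le(1+L)hm/s$. If $r=\eps$, then $h^2=(\omega+\eps)z^2$ and $z^2\le2L$.
\end{proof}

Define the dissipation at step $t$ as
\[
G_t=\sum_jP_j^{t-1}\Delta_j^2+\sigma^2\|\al\|^2+H,\qquad H=\sum_{j\notin S}h_jm_j\ge0 .
\]

\begin{lemma}\label{lem:diss}
If steps $1,\dots,t$ are regular and admissible, then
\begin{gather}
\|\e\|^2\lesssim\frac{G_t+k}{\gb_t\ell_t},\qquad\|\al\|^2\lesssim\gb_tL_t(G_t+k),\label{err}\\
\sum_{\tau\le t}\gb_\tau(G_\tau+k)\lesssim RkU_t .\label{total}
\end{gather}
\end{lemma}

\begin{proof}
We have $\X_A\e_A=\nz-\sigma^2\al-\X_{A^c}\m_{A^c}$. So (D1) and (D2) give
\[
\|\e\|^2\le1.2\,\sigma^4\|\al\|^2+O\big(\|\nz\|^2+D\|\m_{A^c}\|^2\big).
\]
By (\ref{bulk}), $D\|\m_{A^c}\|^2\le4aH/\ell+O(na^2\vartheta/\ell)$. Using $a\le1/\gb$ and admissibility, we get
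\begin{equation}\label{sharp}
\|\e\|^2\le1.2\,\sigma^4\|\al\|^2+\frac{C_1H+O(k)}{\gb\ell},
\end{equation}
where $C_1\ge1$ does not depend on $\ell_0$. We fix $\ell_0=9C_1$. The first bound in (\ref{err}) follows from $\sigma^2\le\ell_0/(\gb\ell)$.

Next, (\ref{mean}), (\ref{bulk}) and $|g_j|\le|h_j|$ give
\[
D\|\al\|^2\lesssim\|\X_{A^c}^\T\al\|^2\lesssim LUG+dL(\omega+\eps).
\]
Dividing by $U$ and using $d/U\le n$ yields $a\|\al\|^2\lesssim L(G+k)$. Adding $\sigma^2\|\al\|^2\le G$ proves the second bound in (\ref{err}).

For (\ref{total}) we use the usual three point identity of proximal methods, with $W_t=\sum_jP_j^t(m_j^t-w_j^\star)^2$. Multiply (\ref{mean}) by $2e_j$ and sum over $j$. Since $\X\e=\nz-\sigma^2\al$ and $P_j^t\le P_j^{t-1}-r_j+\gamma_j$, we obtain
\begin{equation}\label{three}
W_t-W_{t-1}+\sum_jP_j^{t-1}\Delta_j^2+2\sigma^2\|\al\|^2+\sum_j(r_je_j^2+2g_je_j)\le1.02\gb\|\e\|^2+2\al^\T\nz .
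\end{equation}
For $j\notin S$ we have $e_j=m_j$, so $r_je_j^2+2g_je_j\ge h_jm_j$. For $j\in S$, use $g_j=\omega m_j+(1-\pi_j)h_j$, $m_je_j\ge-(w_j^\star)^2/4$ and $(1-\pi_j)^2h_j^2\le L(\omega+r_j)$. With $r_S=\sum_{j\in S}r_j$, this gives
\[
-2\sum_{j\in S}g_je_j\le k+2\sqrt{L(k\omega+r_S)}\,\|\e\|\lesssim k+\sqrt{R(k+r_S/\gb)(G+k)} .
\]
Also $\al^\T\nz\lesssim\sqrt{k(G+k)}$, by (\ref{err}) and (\ref{adm1}).

We now add $(\gb_{t+1}/\gb_t-1)W_t$ to both sides of (\ref{three}). Because $W_t\le U_{t+1}\|\e\|^2$,
\[
\Big(\frac{\gb_{t+1}}{\gb_t}-1\Big)W_t=\gb_{t+1}\,a_t\,\frac{\max_j\gamma_j}{U_{t+1}}\,W_t\le1.04\,\gb^2a\|\e\|^2 .
\]
Since $\gb a=1-\sigma^2\gb$, we have $\gb(1+\gb a)\le\min\{2\gb,\sigma^{-2}\}$. By (\ref{sharp}), the terms in $\|\e\|^2$ on the right therefore total at most $1.25\sigma^2\|\al\|^2+H/4+O(k)$. At least $3G/4$ remains on the left. Absorbing the square roots and multiplying by $\gb_t$ gives
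\begin{equation}\label{onestep}
\gb_{t+1}W_t-\gb_tW_{t-1}+\tfrac12\gb_tG_t\lesssim R\,(k\gb_t+r_S^t).
\end{equation}
Sum over the steps. We have $\gb_1W_0\le kD$, and $\sum_\tau r_S^\tau\le kU_{t+1}$ by (\ref{budget}). With (\ref{slow}), this proves (\ref{total}).
\end{proof}

\subsection{Upper Bound on the Lost Precision}

\begin{lemma}\label{lem:loss}
If steps $1,\dots,t$ are regular and admissible, then $\sum_{j\in F}B_j^t\lesssim R^2kU_t$ for every $F\subseteq S^c$ with $|F|\le K$.
\end{lemma}

\begin{proof}
We bound the two contributions to $q_j$ in (\ref{budget}) separately.

\emph{The contribution of $r_j$.} Since $m_j$ and $h_j$ have the same sign, (\ref{mean}) gives
\begin{equation}\label{hb}
|h_j|+\lambda_j|m_j|\le|\theta_j^{t-1}|+|\x_j^\T\al| .
\end{equation}
We have $|\theta_j^t|\le(\lambda_j+\gamma_j)|m_j|$. By (\ref{outer}) and (\ref{scalar2}), also $|\theta_j^t|\le|h_j|+3\eps|m_j|$. Adding these two bounds,
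\begin{equation}\label{theta}
2|\theta_j^t|\le|\theta_j^{t-1}|+|\x_j^\T\al|+2\gb|m_j| .
\end{equation}
Hence $(\theta_j^t)^2\le\frac12(\theta_j^{t-1})^2+\frac12(|\x_j^\T\al|+2\gb|m_j|)^2$. Sum this over the steps with the non-increasing weights $1/\ell_\tau$, starting from $\theta_j^0=0$. Then (\ref{hb}), (D1) and Lemma \ref{lem:diss} give
\[
\sum_{\tau\le t}\sum_{j\in F}\frac{(h_j^\tau)^2}{\ell_\tau}\lesssim\sum_{\tau\le t}\frac{\|\al^\tau\|^2+\gb_\tau^2\|\e^\tau\|^2}{\ell_\tau}\lesssim R\sum_{\tau\le t}\gb_\tau(G_\tau+k)\lesssim R^2kU_t .
\]
Moreover $|F|(\eps+2\vartheta_\tau)\lesssim k\gb_\tau$. So (\ref{rbound}) yields $\sum_\tau\sum_{j\in F}r_j^\tau\lesssim R^2kU_t$.

\emph{The contribution of active constraints.} Drop the index $j$. Put $Y^t=\mathbf 1\{\lambda^t=\eps\}\gb_t^2/P^t$ and $Y^0=0$. If $\lambda^t=\eps$, then $P^t\le2\gb_t$, so $\gb_t\le2Y^t$. We claim that
\begin{equation}\label{Y}
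Y^t\le\tfrac12Y^{t-1}+O\big(L_t\gb_t^2(m^t)^2\big).
\end{equation}
We may assume that $\lambda^t=\eps$. Then $r\ge2P^{t-1}/3>\eps$, so $s\ge u$ and $1/P^t\le s$.

Suppose first that $s(\omega+r)\ge1/8$, so that $\pi(1+z^2)\ge1/8$. If $z^2\le1$, then $\pi\le2\rho$, which is too small. Thus $z^2>1$ and $\pi z^2\ge1/16$. It follows that
\[
m^2=\frac{s\pi z^2}{1+(1-\pi)z^2}\gtrsim\frac{s}{L},
\]
and (\ref{Y}) holds.

Suppose next that $s(\omega+r)<1/8$. Then $P^{t-1}\le\frac3{16}P^t\le\frac38\gb_t$. This excludes $t=1$. It also forces $\lambda^{t-1}=\eps$, since otherwise $P^{t-1}\ge\gamma^{t-1}\ge0.97\gb_t$. Hence $Y^t\le\frac3{16}(1.01)^2Y^{t-1}$, which proves the claim.

Summing (\ref{Y}) and applying Lemma \ref{lem:diss}, we get $\sum_\tau\sum_{j\in F}Y_j^\tau\lesssim\sum_\tau L_\tau\gb_\tau^2\|\e^\tau\|^2\lesssim R^2kU_t$.
\end{proof}

The inner problem is implicit, so Lemma \ref{lem:loss} assumes the regularity of the very step that it controls. A continuity argument removes this assumption.

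\begin{lemma}\label{lem:ind}
Let $K\ge C_2R^2k/\delta$, where $C_2$ is a large absolute constant. If steps $1,\dots,t$ are admissible, then they are regular, with sets $A$ of size $O(R^2k/\delta)$.
\end{lemma}

\begin{proof}
By induction, suppose that the steps before $t$ are regular. Then $P_j^{t-1}\le U_t$, and $\phi_t\le1/100$ by (\ref{spread}) and (\ref{delta}). Let $\Omega$ be a large constant multiple of $R^2k$, such that the bound in Lemma \ref{lem:loss} is at most $\Omega U_t$. We may assume that $K\ge4\Omega/\delta$. By that lemma, at most $\Omega/\delta$ indices $j\notin S$ have $B_j^{t-1}>\delta U_t$.

For $\zeta\in[0,1]$, consider a modified step $t$ in which $\m^{t-1}$, $\w^\star$ and $\nz$ are multiplied by $\zeta$, while $\mathbf P^{t-1}$ is unchanged. This step is admissible. If it is regular, then (\ref{onestep}), (\ref{hb}), (\ref{theta}) and (\ref{Y}) hold for it, with $W_{t-1}$ and $|\theta_j^{t-1}|$ replaced by the smaller numbers $\zeta^2W_{t-1}$ and $\zeta|\theta_j^{t-1}|$. So Lemmas \ref{lem:diss} and \ref{lem:loss} remain valid when the last step is modified. Define the continuous function
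\[
\Phi(\zeta)=U_t^{-1}\max_{F\subseteq S^c,\ |F|\le K}\ \sum_{j\in F}r_j(\zeta).
\]
Suppose that $\Phi(\zeta)\le2\Omega$. Then at most $2\Omega/\delta$ indices $j\notin S$ have $r_j>\delta U_t$. Let $A$ consist of these, of $S$, and of the indices with $B_j^{t-1}>\delta U_t$. Then $|A|\le4\Omega/\delta$, and $\lambda_j=P_j^{t-1}-r_j\ge\underline U_t-2\delta U_t$ outside $A$. So the modified step is regular, and Lemma \ref{lem:loss} improves the bound to $\Phi(\zeta)\le\Omega$.

At $\zeta=0$, symmetry and uniqueness give $\mathbf h=\mathbf 0$. All $\lambda_j$ are at most $U_t$, so (D2) and (\ref{cavity}) give $\gamma_j\le U_t$. The proof of (\ref{rbound}) used regularity only through $\lambda_j+\gamma_j\le2U_t$. Hence $\Phi(0)\le n(\eps+2\vartheta_t)/U_t\lesssim k$, and $\Phi(0)\le\Omega$ by the choice of $\Omega$. By continuity $\Phi(1)\le\Omega$, so the actual step is regular.
\end{proof}

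\subsection{Bounds on the Objective Energy}

Let $\KL_j$ be the Kullback--Leibler divergence of the $j$-th tilted distribution from $f$, and let $\J=\X^\T\X/\sigma^2$. Write $-\log Z$ and $-\log\hat Z$ in terms of expectations under their normalized integrands, and use $\tr(\J\Sg)+\sum_j\lambda_ju_j=d$. Then (\ref{inner}) becomes
\begin{equation}\label{energy}
\En_t=\frac{\sigma^2}2\|\al\|^2+\frac12\sum_jP_j^{t-1}\Delta_j^2+\sum_j\Big(\KL_j+\frac{r_js_j}2\Big)-\frac12\log\det\Sg-\frac12\sum_j\log P_j^{t-1}.
\end{equation}
The effect of the constraints on this energy is measured by $N_t=\sum_j\eps/P_j^{t-1}$. Each term of $N_t$ is at most $1/3$.

\begin{lemma}\label{lem:up}
Under the hypotheses of Lemma \ref{lem:ind}, $N_t\le K$ and
\[
\En_t\lesssim G_t+R^2kL_*/\delta+n\log(1+2a_t/\sigma^2).
\]
\end{lemma}

\begin{proof}
Outside $A$ we have $P_j^{t-1}\ge0.98U_t$. So $N_t\le K/3+2n\eps\le K$. For each coordinate,
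\[
\KL+rs/2=hm-rm^2/2+\log(1-\pi)-\log(1-p).
\]
This is at most $hm+2p$, so the coordinates outside $S$ contribute at most $H+2k$. For those in $S$, use $hm-rm^2/2=(\pi-\pi^2/2)z^2+\omega m^2/2$ and $\log(1-\pi)\le(L-z^2)/2$. Each contributes at most $L/2+\omega m^2/2+2p$. By (\ref{err}), their total is $O(kL_*+G_t)$.

Since $\lambda_j\le P_j^{t-1}$, twice the sum of the last two terms of (\ref{energy}) is at most
\[
\log\det\Big(\I+\sum_j\frac{\x_j\x_j^\T}{\sigma^2P_j^{t-1}}\Big)\le n\log\Big(1+\frac{2a_t}{\sigma^2}\Big)+\sum_{j\in A}\log\Big(1+\frac2{\sigma^2P_j^{t-1}}\Big).
\]
For $t>1$, (\ref{scalar}) and (\ref{scalar2}) give $P_j^{t-1}\ge\min\{\gamma_j^{t-1},1/s_j^{t-1}\}\gtrsim\omega/L_*$, and the final bound also holds for $t=1$. So each term of the last sum is $O(L_*)$.
\end{proof}

The next lemma confines all later iterates. It uses a log-determinant to measure sparsity, as in sparse Bayesian learning \cite{wipf}.

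\begin{lemma}\label{lem:trap}
Suppose that $N_\tau\le K$ and $\En_\tau\le bK$ at some step $\tau$, where $b\ge1$ and $\sigma^2e^{15b}\le1$. Then
\[
\E_{\Q_t}\|\w-\w^\star\|^2\lesssim\|\nz\|^2+K\sigma^2e^{15b}\quad\text{for all }t\ge\tau .
\]
\end{lemma}

\begin{proof}
Let $t\ge\tau$ and assume that $N_t\le K$. We prove the bound at step $t$ and show that $N_{t+1}\le K$.

\emph{Lower bound on the energy.} Write $P_j=P_j^{t-1}$, $\mathbf V=\diag(v_j)$ and $\bm\Gamma=\mathbf V^{-1/2}\Sg\mathbf V^{-1/2}$. By (\ref{kkt}), $\lambda_ju_j+r_js_j\ge(P_j-\eps)v_j$. Using $x-1\ge\log x$,
\begin{align*}
\sum_j(r_js_j-\log P_j)-\log\det\Sg&=\tr(\J\Sg)-\log\det\Sg+\sum_j(\lambda_ju_j+r_js_j-1-\log P_j)\\
&\ge\tr(\J\Sg)-\log\det\bm\Gamma-2N_t .
\end{align*}
Let $\mathbf M=\I+\mathbf V^{1/2}\J\mathbf V^{1/2}$. As $\tr\bm\Gamma\le d$, we have $\tr(\J\Sg)\ge\tr(\mathbf M\bm\Gamma)-d\ge\log\det(\mathbf M\bm\Gamma)$. The monotonicity of $\En_t$ now gives
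\begin{equation}\label{lower}
\frac{\sigma^2}2\|\al\|^2+\sum_j\KL_j+\frac12\log\det(\I+\sigma^{-2}\X\mathbf V\X^\T)\le\En_t+N_t\le2bK .
\end{equation}

\emph{Few variances are large.} Choose $\nu>0$ with $\sum_j\min\{v_j/\nu,1\}=K$. The vector with entries $\min\{v_j/\nu,1\}$ is a convex combination of indicators of sets of size $K$. By monotonicity, concavity and (D1), the log-determinant in (\ref{lower}) is at least $K\log(1+\nu/(2\sigma^2))$. So $\nu\le\bar\nu:=2\sigma^2e^{4b}$. The set $F=\{j:v_j\ge\nu\}$ satisfies
\[
|F|\le K,\qquad\sum_{j\notin F}v_j\le K\bar\nu .
\]
In particular $N_{t+1}\le K/3+\eps K\bar\nu\le K$.

\emph{The mean.} The divergence $\KL_j$ is the sum of a Bernoulli divergence, which is at least $\pi_j-2p$, and $\pi_j$ times the divergence between the two slabs. So $\sum_j\pi_j\le4bK$. If $j\notin F$ and $\pi_j>1/2$, then the tilted slab has variance at most $2\bar\nu$, and
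\[
\KL_j\ge\tfrac14\big(\log(1/(2\omega\bar\nu))-1\big)\ge2b .
\]
There are at most $K$ such indices. Let $\m'$ be $\m$ with these indices and those of $S\cup F$ set to zero. On the remaining indices $m_j^2\le2\pi_js_j\le s_j$. Hence $\|\m'\|^2\le K\bar\nu$ and $\|\m'\|_1^2\le8bK^2\bar\nu$. By \cite[Proposition 3.5]{cosamp}, (D1) implies $\|\X\m'\|\le\sqrt{1+\delta}\,(\|\m'\|+\|\m'\|_1/\sqrt K)$. Since $\e-\m'$ is $3K$-sparse,
\[
\|\e\|^2\lesssim\|\nz\|^2+\sigma^4\|\al\|^2+bK\bar\nu\lesssim\|\nz\|^2+bK\bar\nu .
\]

\emph{The covariance.} Let $\tilde\w\sim\mathcal N(\mathbf 0,\Sg)$. Split $F^c$ into the set $F_1$ where $u_j>\sigma^2/4$ and the rest, $F_2$. We have $|F_1|\le4K\bar\nu/\sigma^2$. Dividing $F_1$ into blocks of size at most $K$ gives $\|\X_{F_1}\|^2\lesssim\bar\nu/\sigma^2$, and so $\E\|\X_{F_1}\tilde\w_{F_1}\|^2\lesssim K\bar\nu^2/\sigma^2$. On $F_2$, the bound $\gamma_j\le2/\sigma^2$ gives $1/\lambda_j\le2u_j$. Since $\Sg\preceq\diag(1/\lambda_j)$, we get $\E\|\X_{F_2}\tilde\w_{F_2}\|^2\lesssim K\bar\nu$.

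Let $\bm\Pi$ be the projection onto the span of $\X_F$. Since $\X\Sg\X^\T\preceq\sigma^2\I$, we have $\E\|\bm\Pi\X\tilde\w\|^2\le K\sigma^2$. Applying (D1) to $\X_F\tilde\w_F=\bm\Pi(\X\tilde\w-\X_{F^c}\tilde\w_{F^c})$ now gives $\tr\Sg\lesssim K\bar\nu^2/\sigma^2=4K\sigma^2e^{8b}$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{one}]
(a) Take $R=12$ and $\ell_t=L_t/12$. This is at least $\ell_0$, because $L_t\ge\log(1/\delta)$. The sequence $\gb_tL_t$ is increasing. While $\bar\sigma^2\gb_tL_t\le1$, we have $\gb_ta_t=1-\sigma^2\gb_t\ge0.9$ and $a_t\ge\bar\sigma^2$, and (\ref{adm1}) holds. Also
\[
\vartheta_t=2^{1/12}\chi^{1/4}U_t^{3/4}\le1.6\,(k/d)\,U_t\le2\gb_tk/n .
\]
So these steps are admissible, and they are regular by Lemma \ref{lem:ind}. At each of them $U_{t+1}\ge(1+0.88/D)U_t$. Hence $a_t\le e^{-(t-1)/(2D)}$ and $T\lesssim D\log(1/\bar\sigma)$. By (\ref{slow}), $U_t$ varies by a factor of at most $3$ within any window of $\lceil D\rceil$ steps up to $T+1$. With the upper bound on $\bar\sigma$, this shows that $T\ge\lceil D\rceil$.

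On the window ending at $t\le T$ we have $\gb_\tau\gtrsim U_t/D$ and $L_\tau\gtrsim L_t$. By (\ref{total}), the average of $G_\tau$ over the window is $O(k)$. By (\ref{err}) and convexity,
\[
\|\bar\m^t-\w^\star\|^2\lesssim k/(\gb_tL_t).
\]
The right side is $O(ka_t)$, which gives the first bound. The second follows from $\gb_TL_T\gtrsim\gb_{T+1}L_{T+1}>\bar\sigma^{-2}$.

(b) For small $\sigma$ we can apply (a) with $\bar\sigma^2=3n\sigma^2$. Some step $\tau$ of the last window has $G_\tau\lesssim k$ and $a_\tau\lesssim n\sigma^2L_*$. Lemma \ref{lem:up} gives $N_\tau\le K$ and $\En_\tau\lesssim kL_*/\delta+n\log(nL_*)$. As $\sigma\to0$, we have $L_*/\log\sigma^{-2}\to1$. So for large $C$ and small $\sigma$, Lemma \ref{lem:trap} applies with $b=(\kappa/30)\log\sigma^{-2}$. It gives the bound $O(n\sigma^{2-\kappa/2})$, which is at most $\sigma^{2-\kappa}$ for small $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
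Condition (D1) is preserved when $K$ decreases, so we may take $K$ to be a large constant multiple of $kL_*^3/\delta$, rounded up. Take $R=2L_*$ and $\ell_t=\ell_0$. Consider the steps with $U_t\le4d/(k\sigma^2)$. They satisfy (\ref{adm1}). Since $\chi D^2\le4(k/n)^3$ and $\sigma\le k/n$,
\[
\frac{\vartheta_t}{\gb_t}=e^{\ell_0}(\chi D^2)^{1/3}\big(\sigma^2a_t^{-2/3}+a_t^{1/3}\big)\le e^{\ell_0}4^{1/3}\frac kn\big((4n\sigma/k)^{2/3}+1\big)\le10e^{\ell_0}\frac kn .
\]
So they are admissible and regular. At each of them $U_{t+1}\ge U_t+0.49\min\{U_t/D,\sigma^{-2}\}$. The last one, $T$, therefore satisfies $T\lesssim D\log(1/\sigma)+d/k$.

The sum of $\gb_\tau$ over the steps $\tau\le T$ with $U_\tau\ge d/(k\sigma^2)$ is at least a constant times $U_T$. By (\ref{total}), one of these steps has $G_\tau\lesssim kL_*$. It also has $na_\tau/\sigma^2\le k$. Lemma \ref{lem:up} gives $N_\tau\le K$ and $\En_\tau\lesssim kL_*^3/\delta$, so $\En_\tau\le K$. As $\sigma\le\delta$, Lemma \ref{lem:trap} applies with $b=1$ and gives the result.
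\end{proof}

\section{Random Designs}\label{random}

Let $\X$ have independent $\mathcal N(0,1/n)$ entries. We use two standard facts \cite[Chapter 9]{fr}. Condition (D1) holds with probability at least $1-2e^{-c\delta^2n}$ if $n\ge C\delta^{-2}K\log(ed/K)$. All singular values of $\X$ lie within $2$ of $\sqrt D$ with probability at least $1-2e^{-n/2}$, which gives (D2) if $D\ge25/\delta^2$.

The erasure robustness of Gaussian frames is known \cite{wang}, and the form needed here has a short proof. Fix a unit vector $\mathbf u$ and a small constant $b>0$. The probability that $|\x_j^\T\mathbf u|\le b/\sqrt n$ for at least $d/6$ indices is at most $2^db^{d/6}\le e^{-d}$. Otherwise $\|\X_F^\T\mathbf u\|\ge b\sqrt{D/6}$ for every $F$ with $|F|\ge d/3$. Take a union bound over a $(b/10)$-net of the sphere, which has at most $(30/b)^n\le e^{d/2}$ points when $D$ is large. Since $\|\X\|\le2\sqrt D$, we obtain (D3) with $\beta=b^2/25$.

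So $\beta$ and $\delta$ can be taken to be absolute constants. If
\[
n\ge Ck\log(d/k)\qquad\text{and}\qquad d\ge Cn,
\]
then with probability at least $1-Ce^{-cn}$ the design meets the requirements of Theorem \ref{one}(a), and of Theorem \ref{one}(b) with $\kappa=1/2$. This event does not depend on $\w^\star$, $\nz$ or $\sigma$. For Theorem \ref{two} it is enough that $n\ge CkL_*^3\log d$ and $d\ge Cn$.

Structured designs are covered with $\beta=0$ and $\delta=c/L_*$. Let $\X$ consist of $n$ distinct random rows of a $d\times d$ Hadamard matrix, divided by $\sqrt n$. Then $\X\X^\T=D\,\I$, and (D1) holds with high probability if $n\ge C\delta^{-2}K\log^4d$ \cite[Chapter 12]{fr}. Provided that $D\ge1/\delta$, the design requirements of both theorems are met once $n$ exceeds $k$ times a fixed power of $L_*$.

\section{Conclusions}

PC-EP was introduced to make EP converge in the LRMSSP. We have shown that, with a wide slab, small noise and a fixed vague start, it also recovers sparse vectors under restricted isometry and frame conditions. On wide Gaussian designs, with a small inclusion probability, it does so from the same order of observations as $\ell_1$ minimization. Both features of the algorithm enter the proof. Positive precisions bound the total pull of the prior on the true coefficients, and the decreasing energy confines the later iterates.

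The results have limits. They assume exact inner loops and do not cover regular EP. They show that $\Q_t$ concentrates at $\w^\star$, but not that it matches the shape of the exact posterior. The constants are too large to apply to problems of the size simulated in \cite{source}. With a correctly specified likelihood, our bound for all later iterates is $\sigma^{2-\kappa}$ at low noise, and the true order of that error remains open.

\end{document}
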